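\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cov}[1]{\|#1\|_{\Lambda^{-1}}}
\newcommand{\cn}[1]{|#1|_{\mathsf c}}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\hP}{\widehat P}
\newcommand{\tp}{\widetilde p}
\newcommand{\out}{\mathbb{I}_{\mathrm{atyp}}}
\newcommand{\ALG}{\textup{\texttt{MOCCA}}}
\newcommand{\DEC}{\textup{\textsc{Decode}}}

\title{Offline RL without a Horizon via Second-Moment Occupancies}
\author{Claude}
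\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline reinforcement learning in linear Markov decision processes (MDPs) under the long-run average-reward criterion, with no mixing or bias assumption on any policy except the one we compete with. We give a polynomial-time algorithm that returns a single stationary policy whose error against a comparator $\pi$ is $\widetilde O\bigl(\mathrm{poly}(d)(H_\pi+1)(C_\pi+1)/\sqrt n\bigr)$ from every initial state. Here $H_\pi$ is the bias span of $\pi$, and $C_\pi$ measures how well the $n$ samples cover one vector in $\R^d$, the stationary mean feature of $\pi$. The bound holds simultaneously for all comparators whose transient behavior is covered to a coarse accuracy, and the algorithm needs to know none of these quantities. We prove that the dependence on $H_\pi$, $C_\pi$ and $n$ is optimal, and that the transient requirement has the right order in $n$. For discounted problems, the result replaces the effective horizon by the span of the comparator's value function. The method searches over second moments of the features of pairs of actions, and turns each slowly mixing candidate policy into a cutting plane.
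\end{abstract}

\section{Introduction}\label{sec:intro}

In offline reinforcement learning, a policy has to be chosen from logged transitions alone. A central goal of the theory is to find guarantees that depend only on the policy one wishes to compete with, so that irrelevant parts of the environment do not affect them \citep{JX25}. For data coverage in linear MDPs, this goal has been reached in a strong form. It is enough to cover a single vector, the comparator's expected feature vector or \emph{feature occupancy} $\lambda^\pi$. This was shown for finite horizons by \citet{ZWB21}. For discount factor $\gamma$, the algorithm \texttt{FOGAS} of \citet{NO24} attains an error of order $d(\cov{\lambda^\pi}^2+1)/((1-\gamma)\sqrt n)$ against all policies $\pi$ at once, where $\Lambda$ is the empirical feature covariance.

One worst-case quantity remains in this bound. The factor $1/(1-\gamma)$ stands for the range of the value functions of \emph{all} policies that the learner might try. In the undiscounted problem this range can be unbounded. \citet{NO24} propose to treat that problem along the lines of \citet{GNOP24}, who assume that the value functions of all policies are uniformly bounded. Such an assumption can fail as soon as one poor policy gets stuck, however well the comparator behaves. \citet{ZZC25} removed it for tabular MDPs. To our knowledge, no comparable result is available with function approximation.

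We show that the horizon can be made a single-policy quantity in linear MDPs while the error still depends on the coverage of a single direction. The guarantee is an oracle inequality, it is linear in the coverage ratio without any tuning, and it is attained in time independent of the number of states (Theorem~\ref{thm:main}). Its dependence on $d$ is a polynomial of high degree. For optimal comparators, we reduce it to $d^{5/2}$ when bounds on the span and the coverage are given (Theorem~\ref{thm:opt}). Lower bounds show that the other features of the result are necessary (Theorem~\ref{thm:lower}).

The difficulty is that feature occupancies do not detect whether a policy mixes. Suppose that an occupancy measure is split between two closed classes of states, one with high reward and one with low reward. Its mean feature can equal $\lambda^\pi$. Yet an arbitrarily small error in the transition estimate can hide a leak that eventually moves all the mass to the worse class. Discounting does not resolve this. Balancing the error of \texttt{FOGAS} against the discounting bias $(1-\gamma)H_\pi$ gives the rate $n^{-1/4}$, and this rate says nothing about the long-run reward of the output.

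Our approach rests on three observations. First, if a policy has a large value function in a low-rank MDP, then some level set of that function accumulates much more reward or uncertainty than the flow across its boundary can carry away. This cannot happen for the comparator. Second, the accumulated amount is nearly a linear function of the \emph{second} moment of the features. Third, suppose the learner's moments are chosen centrally among the moments of \emph{pairs} of actions taken at a common state. Then the comparator cannot cross any boundary much more often than the learner does. Together, these facts separate the comparator from every unacceptable central candidate by a hyperplane in dimension $O(d^2)$.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|u\|_M^2=u^\top Mu$, and $\one$ for the all-ones vector. For a signed measure $\nu$, we let $\nu[f]=\sum_x\nu(x)f(x)$. For a function $F$ of state-action pairs and a policy $\pi$, we let $F_\pi(x)=\sum_a\pi(a|x)F(x,a)$. Finally, $s\oplus t=s+t-2st$. For $s,t\in[0,1]$, this is the probability that independent coins with biases $s$ and $t$ disagree. On $[0,1]$ it therefore satisfies the triangle inequality and is at least $|s-t|$.

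\section{Preliminaries}\label{sec:prelim}

The MDP has a finite but arbitrarily large state space $\X$, an action space $\A$ of size $A$, rewards $r(x,a)\in[0,1]$ and transition probabilities $p(x'|x,a)$. A \emph{policy} is a stationary, possibly randomized, decision rule, and $p_\pi$ denotes its transition matrix. We evaluate the learner's policy by its long-run reward from the worst initial state,
\[
\underline\rho(\pi)=\min_{x}\lim_{T\to\infty}\frac1T\,\E_\pi\Bigl[\sum_{t<T}r(x_t,a_t)\Bigm|x_0=x\Bigr].
\]
This equals the minimum of $\nu[r_\pi]$ over the stationary distributions $\nu$ of $p_\pi$.

\begin{definition}[Linear MDP, \citealp{JYWJ20}]
For a known map $\varphi:\X\times\A\to\R^d$, we have $r(x,a)=\ip{\varphi(x,a)}{\omega}$ and $p(x'|x,a)=\ip{\varphi(x,a)}{\psi(x')}$. The operator $\Psi v=\sum_x\psi(x)v(x)$ satisfies $\|\Psi v\|\le\sqrt d\,\|v\|_\infty$.
\end{definition}

As in the updates of \texttt{FOGAS}, the vector $\omega$ is known and $\psi$ is unknown. The data consist of $n$ arbitrary fixed pairs $(X_i,A_i)$ and independent next states $X_i'\sim p(\cdot|X_i,A_i)$. Adaptively collected data are discussed in Section~\ref{sec:discussion}. With $\varphi_i=\varphi(X_i,A_i)$, the covariance matrix and the least-squares estimate of $\Psi$ are
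\[
\Lambda=\frac1n\Bigl(I+\sum_{i=1}^n\varphi_i\varphi_i^\top\Bigr),\qquad
\hPsi v=\frac1n\Lambda^{-1}\sum_{i=1}^n\varphi_i\,v(X_i').
\]

\begin{definition}[Comparators]\label{def:comp}
A policy $\pi$ is a \emph{comparator} if there are $\lambda^\pi\in\R^d$ and $\zeta^\pi:\X\to\R^d$ such that
\begin{equation}\label{eq:poisson}
\lambda^\pi+\zeta^\pi=\varphi_\pi+p_\pi\zeta^\pi .
\end{equation}
Its gain is $\rho^\pi=\ip{\lambda^\pi}{\omega}$ and its bias is $h^\pi=\ip{\zeta^\pi}{\omega}$. Its \emph{bias span}, \emph{coverage ratio} and \emph{transient coverage} are, respectively,
\begin{gather*}
H_\pi=\max h^\pi-\min h^\pi,\qquad C_\pi=\cov{\lambda^\pi},\\
\tau_\pi=\max\Bigl\{\max_{x,x'}\cov{\zeta^\pi(x)-\zeta^\pi(x')},\ \max_{x,a:\,\pi(a|x)>0}\cov{\varphi(x,a)}\Bigr\}.
\end{gather*}
\end{definition}

Equation~\eqref{eq:poisson} is the Poisson equation for the features. It has a solution for every policy with a single recurrent class, periodic or not, and $\lambda^\pi$ is the stationary mean feature. The quantity $\tau_\pi/\sqrt n$ measures the uncertainty that $\pi$ accumulates while it forgets its initial state.

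\section{Second-moment occupancies for offline RL in linear MDPs}\label{sec:alg}

Fix $\delta\in(0,1)$ and let $\iota=\log(4ndA/\delta)$. With $c_0\ge1$ the absolute constant of Lemma~\ref{lem:conc}, set
\begin{gather*}
\epsilon=c_0d\sqrt{\iota/n},\qquad L=3\cdot10^5d^6,\qquad U=80dL,\qquad \sigma=\frac1{20d^{3/2}U},\\
\kappa=\sigma/\epsilon,\qquad \eta=\frac1{4d^2},\qquad R=\frac{500\,n\log(2A)}{\eta}.
\end{gather*}
We will often use $\sigma\le10^{-8}d^{-8}$ and $\kappa\le\sqrt n$.

\paragraph{Coordinates.}
Call $(x,a)$ \emph{admissible} if $\cov{\varphi(x,a)}\le\kappa$. Only admissible actions are used from now on. We assume that each state has one, since otherwise no comparator has $\tau_\pi\le\kappa$ and our theorem is vacuous.

Among the admissible features at the sampled states $X_i'$, compute a $2$-approximate barycentric spanner. This is a linearly independent subset $b_1,\dots,b_k$, with $k\le d$, such that all these features are combinations of the $b_j$ with coefficients in $[-2,2]$. It can be found in polynomial time \citep{AK08}. Let $B=[b_1,\dots,b_k]$.

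Call a state \emph{typical} if each of its admissible features equals $B\alpha(x,a)$ for some $\alpha(x,a)\in[-2,2]^k$. All the $X_i'$ are typical. At the remaining states, whose indicator is $\out$, set $\alpha(x,a)=\one/k$. Let $p_j=\ip{b_j}{\psi(\cdot)}$, which is a probability distribution, and define
\[
\nu_\ell=\sum_j\ell_jp_j,\qquad \tp(\cdot|x,a)=\nu_{\alpha(x,a)},\qquad Pv=B^\top\Psi v,\qquad \hP v=B^\top\hPsi v .
\]
Then $\tp$ is a transition kernel that agrees with $p$ at typical states. Moreover, $\ip{\alpha(x,a)}{\one}=1$ and $\nu_\ell[v]=\ip{\ell}{Pv}$. We identify $F\in\R^k$ with the function $F(x,a)=\ip{\alpha(x,a)}{F}$. Coverage is measured by the norm $\cn{\ell}=\cov{B\ell}/\kappa$, whose dual norm is $\cn{\cdot}^*$. Note that $\cn{\alpha(x,a)}\le1$ and $\cn\ell\le\|\ell\|_1$.

One run of the algorithm uses a guess $(g,H,\beta)$ with $g\in[0,1]$, $H\ge1$ and $\beta\in(0,1/2]$. It sets $\gamma=1-\beta$ and collects uncertainty and reward in the vector-valued cost
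\[
c(x,a)=K\alpha(x,a),\qquad K=\begin{pmatrix}\Lambda^{-1/2}B/\kappa\\ (g\one^\top-\omega^\top B)/H\end{pmatrix}\in\R^{(d+1)\times k}.
\]
The vectors $c(x,a)$ and the columns of $K$ have norm at most $\sqrt2$. The first $d$ coordinates of $K\ell$ have norm $\cn\ell$.

\paragraph{Moments.}
A \emph{pair policy} $\Pi(a,b|x)$ draws two admissible actions. Its \emph{marginal} is the policy that draws a pair and plays one of the two actions uniformly at random. With $m=2k^2$, define
\[
\chi(x,a,b)=\Bigl(\tfrac12\bigl(\alpha(x,a)\alpha(x,a)^\top+\alpha(x,b)\alpha(x,b)^\top\bigr),\ \alpha(x,a)\alpha(x,b)^\top\Bigr)\in\R^m,
\]
so that $\|\chi\|\le6d$. Let $\chi_\Pi(x)$ be the mean of $\chi(x,\cdot,\cdot)$ under $\Pi$. We search over points $z=(S,Q)\in\R^m$, and attach to each the vector
\[
\ell(z)=\beta\one/k+\gamma S\one .
\]
This is the feature occupancy of a process with moments $z$ that restarts from the spanner at rate $\beta$. We call $z$ \emph{covered} if $\cn{\ell(z)}\le7\beta$. We say that $\Pi$ \emph{realizes $z$ to accuracy $\eta'$} if
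\[
\bigl\|\nu_{\ell(z)}[\chi_\Pi]-z\bigr\|\le\eta'\beta .
\]

\paragraph{From moments to policies.}
For $y\in\R^m$, let $\Pi_y(a,b|x)\propto e^{\ip{y}{\chi(x,a,b)}}$ and
\[
W_y(x)=\log\sum_{a,b}e^{\ip{y}{\chi(x,a,b)}},\qquad \Omega_z(y)=\ip{\ell(z)}{\hP W_y}-\ip yz .
\]
The routine $\DEC(z)$ starts at $y=0$ and takes $T_0=\lceil504nd^2R/\eta\rceil$ steps of length $R/T_0$ in the direction $-\nabla\Omega_z(y)$. It stops and returns $\Pi_y$ as soon as $\|\nabla\Omega_z(y)\|\le\eta\beta/2$. If this never happens, it returns $\{z':\Omega_{z'}(y)\ge\Omega_z(y)\}$ for the final $y$. This set is a halfspace, because $\Omega_{z'}(y)$ is affine in $z'$.

\paragraph{From policies to cutting planes.}
For a policy $\pi$, let $v_{\theta,\pi}(x)=\ip{\alpha_\pi(x)}{\theta}$, and define the $k\times k$ matrix $M_\pi$ by $M_\pi\theta=\hP v_{\theta,\pi}$. We say that $\pi$ \emph{passes} if $(I-\gamma M_\pi)^{-1}K^\top$ exists and has all its entries in $[-U,U]$.

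Suppose that $\pi$ does not pass. By rescaling a column of this matrix, or a null vector of $I-\gamma M_\pi$, we obtain $\theta$ and $e_0$ with
\begin{equation}\label{eq:theta}
\theta=K^\top e_0+\gamma\hP v_{\theta,\pi},\qquad \|e_0\|\le1,\qquad \max_j\theta_j=\|\theta\|_\infty=U .
\end{equation}
Write $v=v_{\theta,\pi}$. We look for a band of values of $v$ that is rarely hit. For $t\in\{(5j+2)L:0\le j<8d\}$, let $w_t:\R\to[0,1]$ equal $1$ on $[t-L,t+2L]$, vanish outside $(t-2L,t+3L)$, and interpolate linearly in between. Choose $t$ minimizing $\ip{\one}{\hP w_t(v)}$, and define the soft level set
\begin{equation}\label{eq:f}
f(x)=\min\bigl\{1,\max\{0,(v(x)-t)/L\}\bigr\}.
\end{equation}
Let $G$ be the vector closest to $\hP f$ in $\cn{\cdot}^*$ subject to $G(X_i',a)\in[0,1]$ for all $i$ and all admissible $a$. This is a convex quadratic program, and its constraints imply $G\in[0,1]^k$. If $\pi$ was decoded from $z=(S,Q)$, the new constraint is
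\begin{equation}\label{eq:cut}
\bigl\{(S',Q'):\ \ip{KSG}{KS'G}\le\|KSG\|^2\bigr\}.
\end{equation}

Algorithm~\ref{alg:main} combines these steps in a shallow-cut ellipsoid method. We call it the \emph{Moment-OCcupancy Cutting Algorithm} (\ALG). To \emph{cut} an ellipsoid means to replace it by the smallest ellipsoid containing its intersection with the given halfspace. A run is abandoned if it meets a constraint with zero normal vector. We run \ALG\ for every $g\in\{0,1/n,\dots,1\}$ and all powers of two $H\in[1,2n]$ and $\beta\in[1/n,1/2]$. The output $\widehat\pi$ is the returned policy with the largest value of $g-5dUH\beta$, or an arbitrary policy if none is returned.

\begin{algorithm}[t]
\caption{One run of \ALG}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} a guess $(g,H,\beta)$. Set $r_0=\eta\beta/(60d^2)$.
\STATE Let $\mathcal E\subset\R^m$ be the ball of radius $10d$ around $0$. No constraints are stored.
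\FOR{$1+\lceil8m(m+1)\log(10d/r_0)\rceil$ rounds}
\STATE Write $\mathcal E=\{z+Eu:\|u\|\le1\}$, and let $E_1,\dots,E_m$ be the columns of $E$.
\STATE The query points are $z$ and $z\pm E_i/(2m)$ for $i=1,\dots,m$.
\IF{a query point is not covered or violates a stored constraint}
\STATE Cut $\mathcal E$ by a halfspace through that point containing the violated convex set.
\ELSIF{\DEC\ returns a halfspace at some query point}
\STATE Cut $\mathcal E$ by that halfspace.
\ELSE
\STATE Let $\pi$ be the marginal of the pair policy $\DEC(z)$.
\STATE If $\pi$ passes, \textbf{return} $\pi$. Otherwise, store the constraint \eqref{eq:cut} and cut $\mathcal E$ by it.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We can now state the main guarantee. Below, $c$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
The policy $\widehat\pi$ is computed in time polynomial in $n$, $d$ and $A$. With probability at least $1-\delta$, every comparator $\pi$ with $\tau_\pi\le\sqrt{n/\iota}\,/(cd^{10})$ satisfies
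\[
\rho^\pi-\underline\rho(\widehat\pi)\le c\,d^{18}\,(H_\pi+1)\bigl(\cov{\lambda^\pi}+1\bigr)\sqrt{\frac{\iota}{n}} .
\]
\end{theorem}

Transient coverage appears only as a threshold and does not affect the error. All policies other than $\pi$ may have many recurrent classes and arbitrarily large bias. The theorem also applies to the discounted problem.

\begin{corollary}\label{cor:disc}
Fix a discount factor $\gamma_0\in(0,1)$ and an initial state $x_0$. For every policy, let $\zeta^\pi(x)=\E_\pi[\sum_t\gamma_0^t\varphi(x_t,a_t)]$, with the trajectory started at $x$, and let $\lambda^\pi=(1-\gamma_0)\zeta^\pi(x_0)$. Replace each $X_i'$ by $x_0$ independently with probability $1-\gamma_0$ before running the algorithm. Then Theorem~\ref{thm:main} holds with normalized discounted returns from $x_0$ in place of gains, and with $H_\pi$ equal to the span of the discounted value function of $\pi$.
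\end{corollary}

For an optimal comparator, a simpler actor-critic method gives a much lower power of $d$.

\begin{theorem}\label{thm:opt}
Let $\pi$ be a comparator such that $\rho^\pi+h^\pi(x)\ge r(x,a)+\sum_{x'}p(x'|x,a)h^\pi(x')$ for all $x,a$, and $\tau_\pi\le\sqrt{n/\iota}\,/(cd^{3/2})$. Given $H\ge H_\pi+1$ and $C\ge C_\pi+1$, one can compute in polynomial time a policy $\widehat\pi$ such that $\rho^\pi-\underline\rho(\widehat\pi)\le c\,d^{5/2}HC\sqrt{\iota/n}$ with probability at least $1-\delta$.
\end{theorem}

The next result shows that the rate $H_\pi C_\pi/\sqrt n$ cannot be improved, and that learning can fail completely once $\tau_\pi$ exceeds $\sqrt n$ by a logarithmic factor.

\begin{theorem}\label{thm:lower}
Consider any learner that outputs a stationary policy $\widehat\pi$.
\begin{enumerate}
\item[(a)] Let $H\ge8$, $C\ge2$, and let $n\ge H^2C^2$ be divisible by $4$. There is an instance with $d=4$ and an optimal policy $\pi$ with $H_\pi\le H$, $C_\pi\le4C$ and $\tau_\pi\le3HC$, on which $\rho^\pi-\underline\rho(\widehat\pi)\ge HC/(40\sqrt n)$ with probability at least $1/3$.
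\item[(b)] Let $n\ge16$ and $N=\lceil2\log_2n\rceil$. There is an instance with $d=2N+1$ and a comparator with $H_\pi\le N$, $C_\pi\le2$, $\tau_\pi\le3\sqrt{nN}$ and $\rho^\pi\ge1-N/n$, on which $\E[\underline\rho(\widehat\pi)]\le1/n$.
\end{enumerate}
\end{theorem}

The last three statements are proved in Appendix~\ref{app:other}.

\section{Analysis}\label{sec:analysis}

The proof of Theorem~\ref{thm:main} has two parts. We show that every returned policy is good, whatever the guess. We then show that a run whose guess fits a comparator must return a policy. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Estimation, decoding and testing}

We need uniform accuracy for the following functions of the state, each listed with a bound $V$ on its absolute value:
\begin{itemize}
\item the indicator $\out$, with $V=1$;
\item $W_y$, with $V=6dR+2\log A$, and the coordinates of $\chi_{\Pi_y}$, with $V=4$;
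\item $v=v_{\theta,\pi}$, with $V=2dU$, and $w_t(v)$ and the function $f$ in \eqref{eq:f}, with $V=1$;
\item $\mathrm{viol}_G(x)=\max_a\mathrm{dist}\bigl(G(x,a),[0,1]\bigr)$, with $V=2d$.
\end{itemize}
Here $\|y\|\le R$, $\pi$ is the marginal of $\Pi_y$, $\|\theta\|_\infty\le U$, $t$ is any of the $8d$ thresholds, and $G\in[0,1]^k$.

\begin{lemma}\label{lem:conc}
There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, every function $u$ in this list satisfies $\|(\hPsi-\Psi)u\|_\Lambda\le\epsilon V$. Consequently, $|\ip{\ell}{(\hP-P)u}|\le\sigma V\cn\ell$ for all $\ell\in\R^k$.
\end{lemma}

The rest of the analysis is deterministic and takes place on this event. The restarts absorb small errors, so that an approximate realization is an exact flow with a slightly different source.

\begin{lemma}\label{lem:flow}
Let $\Pi$, with marginal $\pi$, realize $z$ to accuracy $\eta$. Put $\nu=\nu_{\ell(z)}$ and $s=\ell(z)-\gamma\nu[\alpha_\pi]$. Then
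\begin{equation}\label{eq:flow}
\nu=\nu_s+\gamma\,\nu\tp_\pi,\qquad \frac{\beta}{2k}\le s_j\le\frac{3\beta}{2k}\quad\text{for all }j .
\end{equation}
In particular, $\nu$ is nonnegative, its mass is at most $3/2$, and $\|z\|\le10d$.
\end{lemma}

We call $\mu(x,a,b)=(\nu\circ\Pi)(x,a,b)=\nu(x)\Pi(a,b|x)$ the \emph{flow} of the realization. For a function $F$ of state-action pairs, we write $\mu[F]=\nu[F_\pi]$.

\begin{lemma}\label{lem:decode}
Let $z$ be covered. If $\DEC(z)$ returns a pair policy, that policy realizes $z$ to accuracy $\eta$. Otherwise, the returned inequality holds strictly at every covered point that can be realized to accuracy $\eta/8$.
\end{lemma}

\begin{lemma}\label{lem:sound}
Any policy $\pi$ returned by the run $(g,H,\beta)$ satisfies $\underline\rho(\pi)\ge g-5dUH\beta$.
\end{lemma}

\subsection{Boundaries and imbalances}

Let $f:\X\to[0,1]$ and $F=Pf$, so that $F(x,a)\in[0,1]$ is the mean of $f$ at the next state under $\tp$. Define the \emph{boundary} and the \emph{imbalance} of $f$ under a flow $\mu$ by
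\[
\Gamma_\mu(f)=\beta+\mu[f\oplus F],\qquad I_\mu(f)=\|\mu[fc]\| .
\]
If $f$ is the indicator of a set, $\Gamma_\mu(f)-\beta$ is the flow into and out of that set, and $I_\mu(f)$ is the size of the net cost incurred inside it.

A guess \emph{fits} a comparator $\pi^*$ if $\tau_{\pi^*}\le\kappa$, $H_{\pi^*}\le H$, $C_{\pi^*}\le\beta\kappa$ and $|g-\rho^{\pi^*}|\le\beta$. In that case, let $\nu^*$ be the probability distribution solving $\nu^*=\beta\nu_{\one/k}+\gamma\nu^*\tp_{\pi^*}$. Let $\Pi^*=\pi^*\otimes\pi^*$, $\mu^*=\nu^*\circ\Pi^*$ and $z^*=(S^*,Q^*)=\nu^*[\chi_{\Pi^*}]$. Then $\nu_{\ell(z^*)}=\nu^*$, so $\Pi^*$ realizes $z^*$ exactly.

For the comparator, no imbalance is much larger than its boundary. For a policy that does not pass, the algorithm finds one that is.

\begin{lemma}\label{lem:comp}
If the guess fits $\pi^*$, then $\cn{\ell(z^*)}\le6\beta$, and $I_{\mu^*}(f)\le5\Gamma_{\mu^*}(f)$ for every $f:\X\to[0,1]$.
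\end{lemma}

\begin{lemma}\label{lem:sweep}
Let $\mu$ be the flow decoded at a covered point, and suppose that its marginal policy does not pass. Then the function $f$ in \eqref{eq:f} satisfies $I_\mu(f)\ge\frac L{32}\Gamma_\mu(f)$.
\end{lemma}

The next lemma replaces $f$ by the linear function $G$. This is useful because $\mu[Gc]=K\mu[\alpha\alpha^\top]G$ depends on the flow only through its second moment.

\begin{lemma}\label{lem:linear}
Let $f$ and $G$ be computed by the algorithm. If $\mu$ is the flow of any realization of a covered point to accuracy $\eta$, then
\[
\|\mu[Gc]-\mu[fc]\|\le2\Gamma_\mu(f)+\tfrac12I_\mu(f).
\]
\end{lemma}

It remains to compare the two boundaries. Let $\mathcal Z$ be the set of covered points that satisfy the currently stored constraints and can be realized to accuracy $\eta/8$.

\begin{lemma}\label{lem:dom}
Suppose that $z^*\in\mathcal Z\subseteq\mathcal E$, and that the round reaches the last branch of Algorithm~\ref{alg:main}. Let $\mu$ be the flow decoded at the center. Then $\Gamma_{\mu^*}(f)\le441d^6\,\Gamma_\mu(f)$ for every $f:\X\to[0,1]$.
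\end{lemma}

\subsection{The proof of Theorem~\ref{thm:main}}

Consider a run whose guess fits $\pi^*$. We claim that, until it returns a policy,
\begin{equation}\label{eq:inv}
\{z:\|z-z^*\|\le r_0\}\subseteq\mathcal Z\subseteq\mathcal E .
\end{equation}
For a $k\times k$ matrix $\Delta$ and $G\in[0,1]^k$, we will use
\begin{equation}\label{eq:lip}
\|\Delta\one\|_1\le d\|\Delta\|,\qquad \|K\Delta G\|\le\sqrt2\,d\|\Delta\| .
\end{equation}

If $\|z-z^*\|\le r_0$, then $\|\ell(z)-\ell(z^*)\|_1\le dr_0\le\beta$, so $z$ is covered by Lemma~\ref{lem:comp}. Also, $\|\nu_{\ell(z)}[\chi_{\Pi^*}]-z\|\le(6d^2+1)r_0\le\eta\beta/8$. Together with Lemma~\ref{lem:flow}, this proves \eqref{eq:inv} at the start. Cuts in the first branch preserve $\mathcal Z$ by its definition, and cuts in the second branch preserve it by Lemma~\ref{lem:decode}.

Suppose that the last branch stores a constraint at the center $z=(S,Q)$. Let $\mu$ be the decoded flow and $\Gamma=\Gamma_\mu(f)\ge\beta$. By \eqref{eq:lip} and Lemmas~\ref{lem:linear} and~\ref{lem:sweep},
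\[
\|KSG\|\ge\|\mu[Gc]\|-\beta\ge\tfrac12I_\mu(f)-3\Gamma\ge(L/64-3)\Gamma\ge4600d^6\,\Gamma .
\]
By Lemmas~\ref{lem:linear}, \ref{lem:comp} and~\ref{lem:dom},
\[
\|KS^*G\|\le\tfrac32I_{\mu^*}(f)+2\Gamma_{\mu^*}(f)\le10\Gamma_{\mu^*}(f)\le4410d^6\,\Gamma .
\]
Within distance $r_0$ of $z^*$, the quantity $\|KS'G\|$ changes by at most $\sqrt2dr_0\le\Gamma$. Hence the whole ball satisfies \eqref{eq:cut} strictly, and \eqref{eq:inv} is preserved. In each branch, $z^*$ is strictly separated from the query point. So no normal vector is zero, and the run is not abandoned.

Every cut passes through a query point. In coordinates where $\mathcal E$ is the unit ball, it therefore keeps a subset of $\{u:\|u\|\le1,\ u_1\ge-1/(2m)\}$, after a rotation. The smallest ellipsoid containing this set has one semi-axis $1-\frac1{2(m+1)}$ and $m-1$ semi-axes $\bigl(1+\frac{3}{4(m^2-1)}\bigr)^{1/2}$ \citep[Chapter~3]{GLS88}. Each round thus multiplies the volume by at most $e^{-1/(8(m+1))}$. If the run used all its rounds, $\mathcal E$ would have smaller volume than a ball of radius $r_0$, contradicting \eqref{eq:inv}. Hence the run returns a policy.

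Now let $\pi$ be as in the theorem. Since $1/\kappa=O(d^{19/2}\sqrt{\iota/n})$, we have $\tau_\pi\le\kappa$. If $(H_\pi+1)(C_\pi+1)>\kappa/2$, the claimed bound exceeds $1$. Otherwise, the grid contains a guess that fits $\pi$ with $g\ge\rho^\pi$, $H\le2(H_\pi+1)$ and $\beta\le2(C_\pi+1)/\kappa$. That run returns a policy. Lemma~\ref{lem:sound} and the selection rule give
\[
\underline\rho(\widehat\pi)\ge g-5dUH\beta\ge\rho^\pi-\frac{20dU}{\kappa}(H_\pi+1)(C_\pi+1),
\]
and $dU/\kappa=O(d^{35/2}\sqrt{\iota/n})$.

Finally, there are polynomially many runs, rounds and gradient steps. Each needs only the features at the sampled states, linear algebra in dimension $O(d^2)$, and at most one convex quadratic program. \qed

\section{Discussion}\label{sec:discussion}

\paragraph{Relation with previous work.}
Our starting point is \citet{NO24}. The representation of a state distribution through a feature occupancy follows \citet{GNOP24}, and its combination with a least-squares transition estimate follows \citet{HT24} and \citet{NO24}. For average rewards, \citet{GNOP24} obtain sample complexity $O(\varepsilon^{-4})$ under conditions on all policies. \citet{LR25} allow weakly communicating MDPs and general function classes, but need coverage of all policies.

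The closest result is that of \citet{ZZC25}, who introduced transient coverage and showed that it is needed. Definition~\ref{def:comp} adapts their idea to features. Their pessimistic value iteration penalizes each state-action pair separately, and their tabular bounds are much sharper than what our theorem gives in that special case.

Several other ingredients are classical. A stationary policy extracted from an occupancy measure need not reproduce it in a multichain MDP \citep{HK84}. Our stored constraints play the role of subtour-elimination constraints \citep{DFJ54}, and Lemma~\ref{lem:sweep} is in the spirit of the level-set proofs of Cheeger's inequality. The use of shallow cuts to find a central point is described by \citet{GLS88}.

\paragraph{Computational and statistical efficiency.}
Running times refer to exact real arithmetic. The output is described by $O(d^2)$ numbers and can be evaluated at a new state in time polynomial in $d$ and $A$. The factor $d^{18}$ makes Theorem~\ref{thm:main} a statement about what is possible in polynomial time, and we do not claim that either upper bound is optimal in $d$. \citet{NO24} ask whether linear dependence on the coverage ratio can be attained without knowing it. Theorem~\ref{thm:main} achieves this under the transient condition, and it adapts to the span as well. The linear dependence on $H_\pi$ differs from the square-root dependence of \citet{ZZC25}. By Theorem~\ref{thm:lower}(a), it is unavoidable under feature coverage.

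\paragraph{Data coverage assumptions.}
Pointwise pessimism \citep{JYW21} leads to bounds in terms of $\E_\pi\cov{\varphi}/\sqrt n$. Our assumptions allow this quantity to stay at a level $1/\mathrm{poly}(d,\iota)$ while our error decreases as $n^{-1/2}$.

The assumption that the pairs $(X_i,A_i)$ are fixed enters only through Lemma~\ref{lem:conc}. Suppose instead that the data are collected adaptively, and that the feature entries are $b$-bit fixed-point numbers. Then $(\Lambda,B)$ takes at most $\exp(O(d^2(b+\log n)))$ values. Take a union bound over these values, and use the self-normalized inequality of \citet[Theorem~1]{APS11} in place of Hoeffding's inequality. This gives the lemma, and hence Theorem~\ref{thm:main}, with $\iota+b$ in place of $\iota$.

\paragraph{Possible extensions.}
The main question left open is the best power of $d$ that an efficient algorithm can achieve. It would also be interesting to obtain the oracle inequality by a first-order method as simple as \texttt{FOGAS}. Finally, we apply the transition operator to nonlinear functions of the value function. The analysis therefore does not extend directly to MDPs that are only linear Bellman complete.

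\appendix

\section{Missing proofs of Section~\ref{sec:analysis}}\label{app:lemmas}

For a flow with state marginal $\nu$ and marginal policy $\pi$, let $\mathsf E$ denote summation against the measure $\nu(x)\tp_\pi(x'|x)$. A prime on a function of the state means evaluation at $x'$. Since $\oplus$ is affine in each argument, $\Gamma_\mu(f)=\beta+\mathsf E[f\oplus f']$.

\subsection{Proof of Lemma~\ref{lem:conc}}

Divide each function by its bound $V$. Put $\xi_i(u)=u(X_i')-\ip{\varphi_i}{\Psi u}$ and $Z=(n\Lambda)^{-1/2}[\varphi_1,\dots,\varphi_n]$. The operator norm of $Z$ is at most $1$. Since $n\Lambda(\hPsi-\Psi)u=\sum_i\varphi_i\xi_i(u)-\Psi u$ and $n\Lambda\succeq I$,
\[
\sqrt n\,\|(\hPsi-\Psi)u\|_\Lambda\le\|Z\xi(u)\|+\sqrt d .
\]
The list of functions depends on the next states only through the spanner. The spanner is specified by at most $d$ pairs of a sample index and an action, so there are at most $d(nA)^d$ choices. Fix one choice and condition on the next states that it involves. The list is now deterministic.

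Each family in the list has at most $3d^2$ real parameters. Their ranges, and the Lipschitz constants with respect to the supremum norm, are polynomial in $n$, $d$ and $\log(2A)$. For the softmax families, this follows from $\|\chi\|\le6d$. Hence the list has an $n^{-1/2}$-cover of logarithmic size $O(d^2\iota)$. Moving to the cover changes $\|Z\xi(u)\|$ by at most $2$. The conditioned samples contribute at most $2\sqrt d$.

The remaining $\xi_i(u)$ are independent and centered, and each ranges in an interval of length $2$. For a unit vector $e$, we have $\|Z^\top e\|\le1$. By Hoeffding's inequality, their contribution to $\ip{e}{Z\xi(u)}$ exceeds $t$ with probability at most $e^{-t^2/2}$. Take a union bound over a $1/2$-net of the sphere, which has size at most $5^d$, over the cover, and over the choices of spanner. This gives $\|Z\xi(u)\|=O(d\sqrt\iota)$ for all $u$ with probability at least $1-\delta$. The second claim follows from the Cauchy--Schwarz inequality and $\kappa\epsilon=\sigma$. \qed

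\subsection{Proof of Lemma~\ref{lem:flow}}

Since $\ip{\alpha}{\one}=1$, we have $s=\beta\one/k+\gamma\bigl(S-\nu[(\alpha\alpha^\top)_\pi]\bigr)\one$. Each entry of the second term is at most $\sqrt k\,\eta\beta\le\beta/(2k)$ in absolute value. Applying the linear map $\ell\mapsto\nu_\ell$ to $\ell(z)=s+\gamma\nu[\alpha_\pi]$ gives \eqref{eq:flow}. Therefore $\nu=\sum_{t\ge0}\gamma^t\nu_s\tp_\pi^{\,t}$ is nonnegative and has mass $\|s\|_1/\beta\le3/2$. Finally, $\|z\|\le\frac32\cdot6d+\eta\beta\le10d$. \qed

\subsection{Proof of Lemma~\ref{lem:decode}}

Write $\ell=\ell(z)$. The gradient $\nabla\Omega_z(y)$ is obtained from $\nu_\ell[\chi_{\Pi_y}]-z$ by replacing $P$ with $\hP$. By Lemma~\ref{lem:conc}, the two vectors differ by at most $\sqrt m\cdot4\sigma\cdot7\beta\le\eta\beta/2$. This proves the first claim.

The functional $u\mapsto\ip{\ell}{\hP u}$ is a signed measure on the samples. Its total variation is at most
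\[
\frac1n\sum_i\bigl|\varphi_i^\top\Lambda^{-1}B\ell\bigr|\le\cov{B\ell}\le7\kappa\beta\le7n\beta .
\]
The Hessian of $W_y(x)$ is a covariance matrix of $\chi$, so its norm is at most $36d^2$. Thus $\nabla\Omega_z$ is $252n\beta d^2$-Lipschitz. If the gradient has norm above $\eta\beta/2$, a step of length $t\le\eta/(504nd^2)$ decreases $\Omega_z$ by at least $t\eta\beta/4$. This does not require convexity. So if \DEC\ returns a halfspace, then $\|y\|\le R$ and
\[
\Omega_z(y)\le14n\beta\log A-\eta\beta R/4 .
\]
Let $\Pi'$ realize a covered point $z'$ to accuracy $\eta/8$. Then $\nu_{\ell(z')}\ge0$ by Lemma~\ref{lem:flow}, and $W_y\ge\ip{y}{\chi_{\Pi'}}$ pointwise. With Lemma~\ref{lem:conc}, this gives
\[
\Omega_{z'}(y)\ge-\eta\beta R/8-7\sigma\beta(6dR+2\log A).
\]
The right-hand side is strictly larger than the bound on $\Omega_z(y)$, because $42\sigma d\le\eta/16$ and $\eta R/16>28n\log A$. \qed

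\subsection{Proof of Lemma~\ref{lem:sound}}

Let $\nu$ be any stationary distribution of the true chain $p_\pi$. Put $\ell=\nu[\alpha_\pi]$, $\lambda=\nu[\varphi_\pi]$ and $q=\nu[\out]$. Admissibility gives $\cov\lambda\le\kappa(\cn\ell+2q)$. By stationarity and $\hPsi\out=0$,
\[
q=\ip{\lambda}{(\Psi-\hPsi)\out}\le\sigma(\cn\ell+2q),\qquad\text{so}\qquad q\le2\sigma\cn\ell .
\]
Let $\theta$ be the $i$-th column of $(I-\gamma M_\pi)^{-1}K^\top$, and let $v=v_{\theta,\pi}$. Since $\ip\ell\theta=\nu[v]$,
\[
(K\ell)_i=\nu[v]-\gamma\ip{\ell}{\hP v}=\beta\nu[v]+\gamma\,\nu[(p_\pi-\tp_\pi)v]+\gamma\ip{\ell}{(P-\hP)v}.
\]
The kernels $p_\pi$ and $\tp_\pi$ differ only at atypical states. Therefore
\begin{equation}\label{eq:coord}
|(K\ell)_i|\le2dU(\beta+2q+\sigma\cn\ell)\le2dU(\beta+5\sigma\cn\ell).
\end{equation}
The first $d$ coordinates give $\cn\ell\le2d^{3/2}U\beta+\cn\ell/2$. It follows that $5\sigma\cn\ell\le\beta$ and $q\le\beta$. The last coordinate in \eqref{eq:coord} now gives $|g-\ip{B\ell}{\omega}|\le4dUH\beta$. Since $|\nu[r_\pi]-\ip{B\ell}{\omega}|\le q$, we conclude that $\nu[r_\pi]\ge g-5dUH\beta$. \qed

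\subsection{Proof of Lemma~\ref{lem:comp}}

This proof uses only $\sigma\le1/60$ and the concentration bound for $\out$. Shift $\zeta^{\pi^*}$ so that it vanishes at some state. Define
\[
h=\bigl(\Lambda^{-1/2}\zeta^{\pi^*}/\kappa,\ -h^{\pi^*}/H\bigr),\qquad e=c_{\pi^*}-h+\tp_{\pi^*}h .
\]
Since the guess fits, $\|h(x)\|\le\sqrt2$, and so $\|e(x)\|\le3\sqrt2$ at every state. At typical states, \eqref{eq:poisson} shows that $e=(\Lambda^{-1/2}\lambda^{\pi^*}/\kappa,\ (g-\rho^{\pi^*})/H)$, which has norm at most $\sqrt2\beta$. We can write
\[
\mu^*[fc]=\nu^*[fe]+(\nu^*-\nu^*\tp_{\pi^*})[fh]+\mathsf E[(f'-f)h'] .
\]
Let $q=\nu^*[\out]$. Using $\|\nu^*-\nu^*\tp_{\pi^*}\|_1\le2\beta$, we obtain
\begin{equation}\label{eq:Istar}
I_{\mu^*}(f)\le\sqrt2\,\bigl(3\beta+3q+\mathsf E[f\oplus f']\bigr).
\end{equation}
Write $\ell^*=\ell(z^*)$. Taking $f\equiv1$ gives $\cn{\ell^*}\le\beta+3\sqrt2(\beta+q)$. On the other hand, $q=\ip{\ell^*}{(P-\hP)\out}\le\sigma\cn{\ell^*}$. Hence $\cn{\ell^*}\le6\beta$ and $q\le\beta/10$. Substituting the last bound into \eqref{eq:Istar} proves the second claim. \qed

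\subsection{Proof of Lemma~\ref{lem:sweep}}

\paragraph{The function $v$ is an exact value function.}
We have $\gamma(\hP-P)v=K^\top e_1$ with $e_1=(\gamma\kappa\Lambda^{1/2}(\hPsi-\Psi)v,\,0)$. Lemma~\ref{lem:conc} gives $\|e_1\|\le2dU\sigma\le1$. With $e=e_0+e_1$, equation \eqref{eq:theta} becomes
\begin{equation}\label{eq:exact}
\theta=K^\top e+\gamma Pv,\qquad\text{and hence}\qquad v=\ip{e}{c_\pi}+\gamma\tp_\pi v,\qquad \|e\|\le2 .
\end{equation}
For an index $j$ with $\theta_j=U$, it follows that $p_j[v]\ge U-3$.

\paragraph{The chosen band is rarely hit.}
The $8d$ functions $w_t$ sum to at most $1$, and the measure $\sum_jp_j$ has mass $k\le d$. So one of them has $\ip{\one}{Pw_t(v)}\le1/8$. Each of these quantities is estimated to within $\sigma\cn\one\le\sigma d$. The chosen $t$ therefore satisfies $\ip{\one}{Pw_t(v)}\le1/4$. Since the entries of $\alpha$ are at most $2$,
\begin{equation}\label{eq:jump}
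\tp_\pi\bigl(v'\notin[t-L,t+2L]\bigm|x\bigr)\ge\tfrac12\qquad\text{for every }x .
\end{equation}

\paragraph{An identity for the imbalance.}
Let $J$ be the convex function with $J(0)=0$ and derivative $\dot J(u)=\min\{1,\max\{0,(u-t)/L\}\}$, so that $f=\dot J(v)$. Define the Bregman divergence
\[
\mathsf D=J(v')-J(v)-f\cdot(v'-v)\ge0 .
\]
By \eqref{eq:flow}, $\gamma\mathsf E[J(v')]=\nu[J(v)]-\nu_s[J(v)]$. Combining this with \eqref{eq:exact} gives
\begin{equation}\label{eq:identity}
\ip{e}{\mu[fc]}=\beta\nu[fv]+\gamma\mathsf E[f\cdot(v-v')]
=\gamma\mathsf E[\mathsf D]+\nu_s[J(v)]+\beta\nu[fv-J(v)] .
\end{equation}
The last term is nonnegative by convexity. For the middle term, note that $J\ge0$ and $J(u)\ge u-t-L\ge u-U/2$. Thus
\[
\nu_s[J(v)]\ge\frac\beta{2d}\bigl(p_j[v]-U/2\bigr)\ge\frac{\beta U}{8d}=10L\beta .
\]

\paragraph{The divergence controls the boundary.}
Since $\dot J$ is nondecreasing and $1/L$-Lipschitz, $\mathsf D\ge\frac L2(f'-f)^2$. Next, suppose that $0<f(x)<1$, so that $v(x)\in(t,t+L)$. Then $\mathsf D\ge Lf$ when $v'<t-L$, and $\mathsf D\ge L(1-f)$ when $v'>t+2L$. By \eqref{eq:jump}, $\mathsf E[\mathsf D]\ge\frac L2\nu[f(1-f)]$. Also, \eqref{eq:flow} and $\gamma\ge1/2$ imply $\mathsf E[f'(1-f')]\le2\nu[f(1-f)]$. Summing these bounds,
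\[
\mathsf E[f\oplus f']=\mathsf E\bigl[(f-f')^2+f(1-f)+f'(1-f')\bigr]\le\frac8L\,\mathsf E[\mathsf D].
\]
So \eqref{eq:identity} is at least $\frac L{16}\Gamma_\mu(f)$. It is also at most $\|e\|\,I_\mu(f)\le2I_\mu(f)$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

The vector $F=Pf$ is feasible for the program defining $G$, and $\cn{F-\hP f}^*\le\sigma$. Hence $\cn{G-F}^*\le2\sigma$. Comparing $G(x,a)$ with its nearest point in $[0,1]$ gives the pointwise bound
\[
|G-f|\le f\oplus G+2\,\mathrm{viol}_G=f\oplus F+(1-2f)\ip{\alpha}{G-F}+2\,\mathrm{viol}_G .
\]
We sum this against $\mu$. By Lemma~\ref{lem:flow}, $\cn{\mu[\alpha]}\le(7\beta+\frac32\beta)/\gamma\le17\beta$. By the definition of $K$, $\cn{\mu[f\alpha]}\le I_\mu(f)$. Since $\mathrm{viol}_G$ vanishes at the sampled states, Lemma~\ref{lem:conc} gives $\nu[\mathrm{viol}_G]\le14d\sigma\beta$. Therefore
\[
\mu[|G-f|]\le\mu[f\oplus F]+2\sigma\bigl(17\beta+2I_\mu(f)\bigr)+28d\sigma\beta\le\Gamma_\mu(f)+4\sigma I_\mu(f).
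\]
The claim follows because $\|c\|\le\sqrt2$. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}

\paragraph{The center dominates the ellipsoid.}
Let $z$ be the center and $D=7d^3\ge1+2m^{3/2}$. Every $z'\in\mathcal E$ can be written as $z+\sum_it_iE_i/(2m)$ with $\|t\|_1\le2m^{3/2}$. Suppose that an affine function $\mathcal L$ is nonnegative at all query points. Then $|\mathcal L(z+E_i/(2m))-\mathcal L(z)|\le\mathcal L(z)$ for every $i$, and so
\begin{equation}\label{eq:central}
\mathcal L(z')\le D\,\mathcal L(z)\qquad\text{for all }z'\in\mathcal E .
\end{equation}
All query points are realized to accuracy $\eta$. By Lemma~\ref{lem:flow}, we may apply \eqref{eq:central} to $z'\mapsto\nu_{\ell(z')}(x)$ for each state $x$. Writing $\mu=\nu\circ\Pi$, we obtain $\nu^*\le D\nu$ pointwise.

Next, let $F=Pf$. Define the disagreement of a flow $\mu'$ as
\[
\mathrm{dis}(\mu')=\sum_{x,a,b}\mu'(x,a,b)\,\bigl(F(x,a)\oplus F(x,b)\bigr)\ge0 .
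\]
This is the linear function $\mathcal L_0(S,Q)=2F^\top S\one-2F^\top QF$ evaluated at the moments of $\mu'$. The function $\mathcal L_0$ is $3d$-Lipschitz. So $|\mathcal L_0(z')-\mathrm{dis}(\mu')|\le\beta$ whenever $\mu'$ is the flow of a realization of $z'$ to accuracy $\eta$. In particular, \eqref{eq:central} applies to $\mathcal L_0+\beta$.

\paragraph{Pairing the learner with the comparator.}
Let $\pi$ be the marginal of $\Pi$, and consider
\[
\mu'=\tfrac78\mu^*+\tfrac18\mu+\frac1{8D}\,\nu^*\circ\bigl(2\,\pi\otimes\pi^*-\Pi-\Pi^*\bigr).
\]
Because $\nu^*\le D\nu$, we have $\mu'\ge\frac1{4D}\nu^*\circ(\pi\otimes\pi^*)\ge0$. The last summand in $\mu'$ has zero state marginal and zero $S$-moment. Call its $Q$-moment $Q_0$, and put
\[
z'=\tfrac78z^*+\tfrac18z+(0,Q_0).
\]
The state marginal of $\mu'$ is $\nu_{\ell(z')}$, and its moments are within $\eta\beta/8$ of $z'$. Coverage and the stored constraints are convex conditions on $S$ alone, and both $z^*$ and $z$ satisfy them. Hence $z'\in\mathcal Z\subseteq\mathcal E$. It follows that
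\[
\frac1{4D}\,\nu^*[F_\pi\oplus F_{\pi^*}]\le\mathrm{dis}(\mu')\le\mathcal L_0(z')+\beta\le D\bigl(\mathrm{dis}(\mu)+2\beta\bigr)\le2D\,\Gamma_\mu(f).
\]
The last step uses $\mathrm{dis}(\mu)\le2\mu[f\oplus F]$, which is the triangle inequality through $f(x)$. Using the triangle inequality once more,
\[
\Gamma_{\mu^*}(f)\le\beta+\nu^*[f\oplus F_\pi]+\nu^*[F_\pi\oplus F_{\pi^*}]\le(D+8D^2)\Gamma_\mu(f)\le441d^6\,\Gamma_\mu(f).
\]
This proves the lemma. \qed

\section{Missing proofs of Section~\ref{sec:alg}}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:disc}}

The modified samples come from the kernel $p'=\gamma_0p+(1-\gamma_0)\delta_{x_0}$. This kernel is linear, with $\Psi'v=\Psi\bigl(\gamma_0v+(1-\gamma_0)v(x_0)\one\bigr)$, and it obeys the same norm bound. Under $p'$, the unique stationary distribution of a policy is its normalized discounted occupancy under $p$. Its gain is therefore its normalized discounted return. The identity $\zeta^\pi=\varphi_\pi+\gamma_0p_\pi\zeta^\pi$ is exactly \eqref{eq:poisson} for $p'$, and $\ip{\zeta^\pi}{\omega}$ is the discounted value function. Now apply Theorem~\ref{thm:main}. \qed

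\subsection{Proof of Theorem~\ref{thm:opt}}

Use the coordinates of Section~\ref{sec:alg} with $\epsilon=c_0\sqrt{d\iota/n}$, $\sigma=1/(240d)$, $\kappa=\sigma/\epsilon$ and $\beta=C/\kappa$. We may assume that $\beta H\le1/2$, since the claim is trivial otherwise.

\paragraph{The method.}
For each $g\in\{0,1/n,\dots,1\}$, put $q=(g+\beta H)\one-B^\top\omega$, and perform up to $T=1+\lceil32d^2\log(2A)/\beta^2\rceil$ rounds. In round $t$, form the policy
\[
\pi_t(a|x)\propto\exp\Bigl(-\sqrt{\log(2A)/(2T)}\,\sum_{i<t}\ip{\alpha(x,a)}{\theta_i}\Bigr)
\]
on the admissible actions. Let $(\theta_t,a_t)$ minimize $\cn{\theta-aq-\gamma M_{\pi_t}\theta}^*$ over $\theta$ in the probability simplex and $0\le a\le1/(28dH)$. If the minimum exceeds $8\sigma$, return $\pi_t$. The output is the policy returned for the largest $g$.

We need concentration only for $\out$ and for the functions $v_{\theta,\pi_t}$ with $\theta$ in the simplex, where $V=2$. These families have $O(d)$ parameters, so the proof of Lemma~\ref{lem:conc} gives the present value of $\epsilon$ for a suitable $c_0$.

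\paragraph{A run with $g\in[\rho^\pi,\rho^\pi+\beta]$ returns a policy.}
This guess fits $\pi^*=\pi$. Lemma~\ref{lem:comp}, with $f\equiv1$, gives $\cn{\ell^*}\le6\beta$ and $\ip{\ell^*}{q}\le7H\beta$. In a round that does not return, we therefore have
\[
\ip{\ell^*}{\theta_t}-\gamma\nu^*[v_{\theta_t,\pi_t}]\le\frac{7H\beta}{28dH}+(8\sigma+2\sigma)\cdot6\beta=\frac\beta{2d}.
\]
Since $\ip{\ell^*}{\theta_t}=\beta/k+\gamma\nu^*[v_{\theta_t,\pi}]$, this implies $\nu^*[v_{\theta_t,\pi_t}-v_{\theta_t,\pi}]\ge\beta/(2d)$. The standard regret bound for exponential weights with losses in $[-2,2]$ shows that these quantities sum to at most $\sqrt{8T\log(2A)}$. This is less than $T\beta/(2d)$, so some round returns.

\paragraph{A policy $\pi'$ returned with $g\ge\rho^\pi$ is good.}
In the true MDP, define
\[
u(x,a)=H+\E_{\pi'}\Bigl[\sum_{t\ge0}\gamma^t\bigl(g-r(x_t,a_t)\bigr)\Bigm|x_0=x,\ a_0=a\Bigr].
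\]
This function is linear in $\varphi$. Summing the optimality inequality along a trajectory gives $u\ge H-H_\pi\ge1$. Let $\theta$ collect the values of $u$ at the spanner, and let $w=\|\theta\|_1\ge1$. Then $\theta=q+\gamma Pu_{\pi'}$, and $u_{\pi'}=v_{\theta,\pi'}\le2w$ at typical states.

An admissible action leads to an atypical state with probability at most $\kappa\epsilon=\sigma$. Hence $\max u_{\pi'}\le\frac32+2w+\sigma\max u_{\pi'}$, which gives $\max u_{\pi'}\le4w$. Thus $|u_{\pi'}-v_{\theta,\pi'}|\le4w\,\out$. Since the sampled transitions are probability distributions,
\[
\|\Psi(u_{\pi'}-v_{\theta,\pi'})\|_\Lambda\le4w\bigl(d/n+\|\Psi\out\|_\Lambda^2\bigr)^{1/2}\le6w\epsilon .
\]
So the pair $(\theta/w,1/w)$ has objective value at most $6\sigma+2\sigma$. Because $\pi'$ was returned, this pair is infeasible, which means that $w<28dH$. For any stationary distribution $\nu$ of $p_{\pi'}$, we conclude that
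\[
\nu[r_{\pi'}]=g+\beta H-\beta\nu[u_{\pi'}]\ge\rho^\pi-112dH\beta .
\]
Substituting $\beta=240dC\epsilon$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
There are two states, $+$ and $-$, with rewards $1$ and $0$. All actions at $-$ have feature $e_4$ and move to $+$ with probability $1/H$. The five actions at $+$ have features
\[
e_1,\qquad e_2,\qquad e_3,\qquad e_i/C+(1-1/C)e_3\quad(i=1,2).
\]
Feature $e_3$ moves to $-$ with probability $1/2$. In instance $i\in\{1,2\}$, feature $e_i$ does so with probability $1/H$, and feature $e_{3-i}$ with probability $1/H+\Delta$, where $\Delta=C/(4\sqrt n)\le1/H$. The data contain $n/4$ samples of each of $e_3$, $e_4$ and the two mixed features.

Each sampled feature has $\Lambda^{-1}$-norm at most $2$, so $\cov{e_i}\le4C$. In instance $i$, the optimal policy plays $e_i$. It has gain $1/2$, $\lambda^\pi=(e_i+e_4)/2$ and $\zeta^\pi(+)-\zeta^\pi(-)=\frac H2(e_i-e_4)$. This gives the stated bounds on $H_\pi$, $C_\pi$ and $\tau_\pi$.

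The mixed features move to $-$ with probabilities in $[1/4,1/2]$, which differ by $\Delta/C$ between the instances. The Kullback--Leibler divergence between the two data distributions is thus at most $\frac n2\cdot\frac{16}3(\Delta/C)^2=\frac16$. By Pinsker's inequality, their total variation distance is below $0.3$. So in one of the instances, with probability at least $1/3$, the output gives the optimal action probability at most $1/2$.

Every other action leaves $+$ with probability at least $1/H+\Delta$. On this event, the gain is at most $1/(2+H\Delta/2)\le1/2-H\Delta/10$, as claimed.

\paragraph{Part (b).}
The states are $x_0,y_1,\dots,y_N$, and there are two actions. The reward is $1$ at $x_0$ and $0$ elsewhere. Both actions at $x_0$ move to $y_1$ with probability $1/n$ and otherwise stay. At $y_j$, a secret action moves to $y_{j+1}$, with $y_{N+1}=x_0$, and the other action moves to $y_1$. The features are standard basis vectors, one for $x_0$ and one for each pair $(y_j,a)$. All samples are taken at $x_0$.

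The policy $\pi$ that plays the secret actions has gain $n/(n+N)$, and it puts mass $1/(n+N)$ on each $y_j$. Hence $C_\pi^2\le1+N/n\le2$. Moreover,
\[
\zeta^\pi(y_j)-\zeta^\pi(x_0)=\sum_{i\ge j}\bigl(\varphi_\pi(y_i)-\lambda^\pi\bigr),
\]
so $H_\pi\le N$ and $\tau_\pi\le\sqrt{nN}+\sqrt2N\le3\sqrt{nN}$.

Choose the secret actions uniformly at random. The data do not depend on them. Let $q$ be the probability that $\widehat\pi$, started at $y_1$, plays all $N$ of them in a row. Then $\E[q]=2^{-N}\le n^{-2}$. A visit to $x_0$ lasts $n$ steps on average, and an excursion lasts at least $1/q$ steps on average. So the gain of $\widehat\pi$ is at most $nq$, and for some choice of the secret actions its expectation is at most $1/n$. \qed

\end{document}
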